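# Relative-Error Clustering and Model Fitting from Extremely Compressed Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a low-dimensional model can be fitted to arbitrary vectors when each is seen only through a few random measurements of its own. For a broad class of $k$-dimensional models, $k+1$ measurements per vector give a $(1+\epsilon)$-approximation to the best fit, outside a small fraction of the vectors, and $k$ measurements do not. For $K$-means one measurement is enough, and for fixed $\epsilon$ the measurements can be converted into an ordinary $K$-means instance in polynomial time. The price is a factor $(K/\epsilon)^{O(1/\epsilon^2)}$ in the number of vectors. We prove that $K^{1/\epsilon^{2-o(1)}}$ vectors are necessary, and remain so until the number of measurements nearly reaches the Johnson–Lindenstrauss dimension.

## 1 Introduction

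Much of unsupervised learning consists of fitting a low-dimensional set to the columns $x_1,\dots,x_n\in\mathbb R^d$ of a data matrix. The set is a subspace in principal component analysis, $K$ points in $K$-means, and a union of subspaces in dictionary learning. Real data do not lie on such sets, so the standard goal is a squared error within a factor $1+\epsilon$ of the best possible.

Sketching attains this goal with one projection shared by all columns. Dimension $O(k/\epsilon)$ suffices for a rank-$k$ subspace [3], and $O(\epsilon^{-2}\log(K/\epsilon))$ suffices for $K$-means [4]. Both methods return to the uncompressed data to express the answer in $\mathbb R^d$.

Krishnamurthy, Azizyan and Singh [1] showed that a fresh projection for each column lets many columns substitute for many measurements. They learned a principal subspace from two measurements per column, and later from one [2]. Their guarantee, however, is an additive bound on the covariance matrix. It does not shrink with the optimal error, and the covariance says little about nonlinear models. This leaves open whether averaging can deliver the guarantee that sketching delivers, and at what cost.

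We show that it can. The number of measurements needed is the dimension of the model plus one, whatever the accuracy and however many pieces the model has. For a single subspace, the number of columns is polynomial in $1/\epsilon$. For clustering it is exponential in the sketching dimension, and we prove that this is essentially unavoidable. The lower bound comes from the approximate degree of DNF formulas.

Two settings motivate the question. In the sensor network of [1], our results let a fusion center cluster the signals when each sensor takes a single uncoordinated measurement. In imaging without ground truth [6, 7], they let one fit a signal model that is only approximately correct.

## 2 Results

The columns $x_1,\dots,x_n$ are fixed, arbitrary points of the unit ball $\mathbb B\subset\mathbb R^d$. We observe $(A_t,y_t)$, where $y_t=A_tx_t$ and the $A_t$ are independent standard Gaussian $m\times d$ matrices. This is equivalent to using a known, uniformly random projection for each column. Throughout, $g,g'$ are standard Gaussian vectors and $C$ is an absolute constant that may change between occurrences.

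For a closed set $M$, let
$$\operatorname{cost}(M)=\frac1n\sum_{t=1}^n\operatorname{dist}(x_t,M)^2 .$$
Let $\operatorname{cost}_\eta(M)$ be the same expression with its $\lfloor\eta n\rfloor$ largest terms deleted.

Call $M$ **$(k,K)$-regular** if it meets $\mathbb B$ and, for all $0<h\le\rho$, any ball of radius $\rho$ contains at most $K(3\rho/h)^k$ points of $M$ with pairwise distances at least $h$. By a volume bound, any subset of a union of $K$ affine $k$-dimensional subspaces satisfies the counting condition. This covers subspaces, $K$-means ($k=0$), subspace clustering, $k$-sparse dictionary models, and ranges of ReLU networks with $k$ inputs.

Our estimator measures, for each model and radius $r$, the fraction of columns farther than $r$ from the model. It uses a statistic $T_{M,r}(A,Ax)$, constructed in Lemma 6, whose mean approximates $\mathbf 1\{\operatorname{dist}(x,M)\le r\}$.

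> **Algorithm 1: Compressive Model Fitting**
>
> 1. Set $r_i=4(1+\epsilon)^{-i}$ and $\Delta_i=r_i^2-r_{i+1}^2$. Let $I$ be the first index with $r_I^2\le\zeta$.
> 2. For each $M\in\mathcal M$ and $0\le i<I$, compute $\hat G_i(M)=1-\frac1n\sum_tT_{M,r_i}(A_t,y_t)$.
> 3. Output a minimizer $\hat M$ of $S(M)=\sum_{i<I}\Delta_i\,(\hat G_i(M)-5\eta)_+$.

All of $\epsilon,\eta,\zeta,\delta$ lie in $(0,1/2]$. The algorithm is run with $\epsilon,\eta,\zeta$ divided by absolute constants.

**Theorem 1.** *Let $\mathcal M$ be a finite family of $(k,K)$-regular sets, let $m=k+1$, and suppose*
$$n\ \ge\ \Big(\frac{K}{\epsilon^{k+1}}\Big)^{C/\epsilon^2}\Big(\frac{\log(1/\zeta)}{\eta}\Big)^{C}\log\frac{|\mathcal M|}{\delta}.$$
*Then with probability at least $1-\delta$,*
$$\operatorname{cost}_\eta(\hat M)\le(1+\epsilon)\min_{M\in\mathcal M}\operatorname{cost}(M)+\zeta. \tag{1}$$

Continuous families are handled by discretizing their parameters. Competing with all unions of $K$ affine $k$-dimensional subspaces takes $\log|\mathcal M|=O(dK(k+1)\log(1/\zeta))$, so the bound is linear in $d$.

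The next two theorems concern $K$-means. There $\mathcal M$ consists of all sets of at most $K$ points, and $\mathrm{OPT}$ is the minimum cost.

**Theorem 2.** *For each $\beta\in(0,1)$ there are $\epsilon_\beta,C_\beta>0$ with the following property. Let $\epsilon\le\epsilon_\beta$, $K\ge\epsilon^{-C_\beta}$, $d\ge\epsilon^{-2}\log K$, $n\ge K^6$ and $\eta,\zeta\le K^{-5}$. Suppose an estimator uses*
$$m\le\epsilon^{-2+\beta}\log K$$
*measurements per column and achieves (1) for $K$-means with probability $3/4$ on every data set. Then $n\ge K^{\epsilon^{-2+\beta}}$.*

**Theorem 3.** *Fix $\epsilon$ and let $m=1$. There is a polynomial $P$ in $d,K,1/\eta,\log(1/\zeta)$ and an algorithm that, for $n\ge P$, outputs a weighted point set in time $P$. With probability at least $0.9$, for every $\alpha\ge1$, every $\alpha$-approximate $K$-means solution $M$ for this set satisfies*
$$\operatorname{cost}_\eta(M)\le\alpha\big((1+\epsilon)\mathrm{OPT}+\zeta\big).$$

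Running time counts real arithmetic operations, including elementary functions and Gaussian sampling. Our last statement returns to the subspace problem of [1].

**Proposition 4.** *Let $1\le k<d$, and let $\mathcal M$ be a finite family of $k$-dimensional subspaces.*

*(a) If $m=k+1$ and $n\ge C(\epsilon\eta)^{-2}\log(|\mathcal M|/\epsilon\eta\delta)$, then (1) is achievable with $\zeta=0$ and probability $1-\delta$.*

*(b) If $m\le k$, achieving (1) with probability $3/4$ can require $n=\Omega_k(\zeta^{-1/4})$, even when $|\mathcal M|=2$.*

We comment on these statements before proving them.

*The form of the guarantee.* Some columns must be excluded. If all columns but one are zero, a line fits them exactly, yet fewer than $d$ measurements cannot locate it. When no column carries more than a share $\sigma/n$ of the cost of any model, taking $\eta=\epsilon/\sigma$ gives a $1+O(\epsilon)$ guarantee for the full cost. The term $\zeta$ is numerical precision, since only $\log(1/\zeta)$ enters Theorem 1. Proposition 4(b) shows that this fails with one measurement fewer.

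*There is almost no intermediate tradeoff.* Take $K$-means in the range of Theorem 2, with $\eta=\zeta=K^{-5}$. One measurement suffices with $dK^{O(1/\epsilon^2)}$ columns, and every $m$ up to $\epsilon^{-2+\beta}\log K$ needs nearly the same exponent. At $m=C\epsilon^{-2}\log K$ the exponent drops to an absolute constant. Indeed, by the Johnson–Lindenstrauss lemma, the statistic $\mathbf 1\{\min_{c\in M}\|Ax-Ac\|^2\le mr^2\}$ then satisfies Lemma 6 and is bounded by one.

*Earlier work.* Pourkamali-Anaraki and Becker [5] run a Lloyd-type algorithm on independently compressed columns and analyze its individual steps. The threshold $m>k$ is known for identifying a set on which the signals lie exactly [6], and for subspaces under a Gaussian data model [8]. Identifiability of a distribution from random projections underlies [7]. To our knowledge, Theorem 1 is the first $(1+\epsilon)$ guarantee for these problems on arbitrary data with $m$ independent of $\epsilon$ and $K$.

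If the columns take only $K$ values and $m=1$, the problem is a mixture of linear regressions. Algorithms for such mixtures have improved from subexponential [9] to quasi-polynomial [10] and polynomial time [12, 13]. They assume that the data follow the mixture, whereas Theorem 3 allows any data. Its proof borrows the moment recursion of [11, 12] and the shrinking candidate lists of [10].

Theorem 3 and Proposition 4 are proved in the appendices.

### Proof of Theorem 1

The difficulty is that a few measurements cannot reveal which point of $M$ is nearest to $x$. Summing over all nearby points would count $x$ many times. We instead assign $x$ to the point nearest to a noisy copy $x+sg$. This copy is never observed, but the probability of each assignment can be estimated from one measurement.

The tool for this is the classical Fourier–Wiener transform [14].

**Lemma 5.** *Let $\psi:\mathbb R^d\to[0,1]$ be measurable, let $c\in\mathbb R^d$, and let $\tau\ge1/s>0$. For standard Gaussian $a$, there is a complex function $w$ with $\mathbb E|w(a)|^2\le1$ such that, for all $x$,*
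$$\mathbb E\big[w(a)e^{\mathrm i\tau\langle a,x-c\rangle}\big]=e^{-\tau^2\|x-c\|^2/2}\;\mathbb E\,\psi(x+sg).$$

*Proof.* Set $\varphi(u)=\mathbb E\,\psi(c+u/\tau+\sqrt{s^2-\tau^{-2}}\,g')$ and $v=\tau(x-c)$. Then $\mathbb E\varphi(v+g)=\mathbb E\psi(x+sg)$. Expand $\varphi=\sum_\alpha\varphi_\alpha h_\alpha$ in orthonormal Hermite polynomials, which satisfy
$$\mathbb E\,h_\alpha(v+g)=\frac{v^\alpha}{\sqrt{\alpha!}},\qquad \mathbb E\big[h_\alpha(a)e^{\mathrm i\langle a,v\rangle}\big]=\mathrm i^{|\alpha|}e^{-\|v\|^2/2}\frac{v^\alpha}{\sqrt{\alpha!}}.$$
Both expectations are continuous functionals on Gaussian $L^2$. Hence $w=\sum_\alpha(-\mathrm i)^{|\alpha|}\varphi_\alpha h_\alpha$ works. ∎

We next turn the Gaussian factor into a sharp cutoff. For even $N$, define
$$\chi_r(u)=\mathbb P\big(\mathrm{Bin}(N,2^{-u^2/r^2})\ge N/2\big),\qquad s=3r/\sqrt N .$$
Expanding the binomial probabilities, with $\tau_\ell^2=2\ell\log2/r^2$, gives
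$$\chi_r(u)=\sum_{\ell=N/2}^Nb_\ell\,e^{-\tau_\ell^2u^2/2},\qquad\sum_\ell|b_\ell|\le3^N,\qquad\tau_\ell\ge2/s. \tag{2}$$
If $|u/r-1|\ge\theta$ with $\theta\le1/2$, then $|2^{-u^2/r^2}-1/2|\ge\theta/3$. Hoeffding's inequality then gives
$$|\chi_r(u)-\mathbf 1\{u\le r\}|\le e^{-N\theta^2/5}. \tag{3}$$

Finally, let $\pi$ be the nearest-point map onto a finite set $\mathcal N$, and let $c_0=\pi(x)$. The event $\pi(x+sg)=c$ implies $\|x-c\|^2-\|x-c_0\|^2\le2s\langle g,c-c_0\rangle$. Since $\|c-c_0\|\le\|x-c\|+\|x-c_0\|$,
$$\mathbb P(\pi(x+sg)=c)\le\exp\Big(-\frac{N\,(\|x-c\|-\operatorname{dist}(x,\mathcal N))^2}{72r^2}\Big). \tag{4}$$

From now on $\epsilon$ and $\eta$ are below a small absolute constant.

**Lemma 6.** *For $M\in\mathcal M$ and $\sqrt\zeta\le r\le4$, there are a statistic $T=T_{M,r}(A,Ax)$ and a function $G:\mathbb B\to[0,1]$ with the following properties, where $D=\operatorname{dist}(x,M)$.*

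1. *$|T|\le(K/\epsilon^{k+1})^{C/\epsilon^2}(\log(1/\zeta)/\eta)^C$ and $|1-\mathbb ET-G(x)|\le4\eta$.*
2. *$|G(x)-\mathbf 1\{D>r\}|\le\epsilon$ whenever $|D/r-1|\ge3\epsilon$.*
3. *$G(x)=\mathbf 1\{D>r\}$ whenever $|D/r-1|\ge1/2$.*

*Proof.* Let $\mathcal N$ be a maximal $\epsilon r$-separated subset of $M\cap3\mathbb B$. Since $D\le2$, we have $D\le\operatorname{dist}(x,\mathcal N)\le D+\epsilon r$. Define
$$F(x)=\sum_{c\in\mathcal N}\chi_r(\|x-c\|)\,\mathbb P(\pi(x+sg)=c)\in[0,1].$$

*Accuracy of $F$.* Let $\theta\in\{3\epsilon,1/2\}$. If $D\ge(1+\theta)r$, then $F\le e^{-N\theta^2/5}$ by (3).

Suppose instead that $D\le(1-\theta)r$, so $\operatorname{dist}(x,\mathcal N)\le(1-2\theta/3)r$. At most $K(6/\epsilon)^k$ net points have distance from $x$ in $((1-\theta/3)r,2r]$. By (4), each is selected with probability at most $e^{-N\theta^2/648}$. For $j\ge1$, at most $K(6/\epsilon)^k2^{jk}$ have distance in $(2^jr,2^{j+1}r]$, and each is selected with probability at most $e^{-Nj/72}$. Applying (3) to the remaining points, we get for $N\ge100(k+1)$
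$$1-F(x)\le4K(6/\epsilon)^ke^{-N\theta^2/648}.$$

Take $N$ to be a large multiple of $\epsilon^{-2}\log(K/\epsilon^{k+1})+\log(1/\eta)$. The errors are then at most $\epsilon$ for $\theta=3\epsilon$, and at most $\eta$ for $\theta=1/2$. Set $G=\mathbf 1\{D>r\}$ when $|D/r-1|\ge1/2$, and $G=1-F$ otherwise. Properties 2 and 3 hold, and $|1-F-G|\le\eta$.

*A short list.* Split $A$ into its first $k$ rows $A'$ and its last row $a$. Form the observable list
$$\mathcal L=\{c\in\mathcal N:\|A'x-A'c\|\le\lambda r\},\qquad\lambda^2=8k+12\log(1/\eta).$$
For $k=0$ this is all of $\mathcal N$, which has at most $K$ points.

For $k\ge1$, the chi-square upper tail shows that a point within $2r$ of $x$ is omitted with probability at most $\eta$. A point farther than $\rho$ is included with probability at most $(e\lambda^2r^2/k\rho^2)^{k/2}$. For $\rho\ge r$, the shell of radii $(\rho,2\rho]$ contains at most $K(6\rho/\epsilon r)^k$ net points. The powers of $\rho$ cancel, which is why $k$ rows suffice. There are $O(\log(1/\zeta))$ dyadic shells and $(\lambda^2/k)^{k/2}\le8^{k/2}/\eta$, so
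$$\mathbb E|\mathcal L|\le\Lambda:=CK(30/\epsilon)^k\log(1/\zeta)/\eta .$$

*The statistic.* Let $w_{c,\ell}$ be given by Lemma 5 for $\psi=\mathbf 1\{\pi(\cdot)=c\}$ and $\tau=\tau_\ell$. Put
$$T_0=\operatorname{Re}\sum_{c\in\mathcal L}\sum_\ell b_\ell\,w_{c,\ell}(a)\,e^{\mathrm i\tau_\ell(\langle a,x\rangle-\langle a,c\rangle)}.$$
By (2), $\mathbb E[T_0\mid A']$ is the sum defining $F(x)$, restricted to $c\in\mathcal L$. In particular it lies in $[0,1]$. Since $\chi_r(2r)\le\eta$ and the assignment probabilities sum to one, $|\mathbb ET_0-F|\le\eta$.

Replace $T_0$ by zero when $|\mathcal L|>\Lambda/\eta$. This changes the mean by at most $\eta$ and leaves a second moment of at most $V^2$, where $V=3^N\Lambda/\eta$. Clip the result to $[-V^2/\eta,V^2/\eta]$, which changes the mean by at most another $\eta$. The clipped statistic is $T$. ∎

We now finish the proof. Write $G_i$ for the function associated with $(M,r_i)$, and $D_t=\operatorname{dist}(x_t,M)$. By Hoeffding's inequality and a union bound, with probability $1-\delta$,
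$$\Big|\hat G_i(M)-\frac1n\sum_tG_i(x_t)\Big|\le5\eta\qquad\text{for all }M,i.$$
For $R\le4$, the sum of $\Delta_i$ over $i<I$ with $r_i\le R$ lies between $R^2/(1+\epsilon)^2-\zeta$ and $R^2$. Properties 2 and 3 therefore give
$$S(M)\le\frac1n\sum_t\Big(\frac{D_t^2}{(1-3\epsilon)^2}+4\epsilon D_t^2\Big)\le(1+C\epsilon)\operatorname{cost}(M).$$

For the reverse bound, let $E$ index the $\lceil20\eta n\rceil$ largest distances, and let $\rho=\min_{t\in E}D_t$. If $r_i\le\rho/(1+3\epsilon)$, then $G_i(x_t)\ge1/2$ on $E$, and hence $\hat G_i(M)-5\eta\ge\frac1n\sum_{t\notin E}G_i(x_t)$. For each $t\notin E$, retain only the radii $r_i\le D_t/(1+3\epsilon)$, where $G_i(x_t)\ge1-\epsilon$. This gives
$$S(M)\ge(1-C\epsilon)\operatorname{cost}_{21\eta}(M)-\zeta .$$
Apply this to $\hat M$, apply the upper bound to the best model, and rescale $\epsilon,\eta,\zeta$. ∎

### Proof of Theorem 2

We construct two distributions with many equal moments but different clustering costs. The starting point is the following published result.

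**Theorem 7 (Sherstov [15]).** *For every $\beta'>0$ there are constants $w$ and $c_1>0$ with the following property. For all large $L$, some DNF formula $f:\{\pm1\}^L\to\{0,1\}$ of width $w$ cannot be approximated pointwise within $1/3$ by a real polynomial of degree below $c_1L^{1-\beta'}$.*

Take $\beta'=\beta/4$. An approximation with error $0.49$ can be improved to error $1/3$ by composing it with a fixed polynomial. So error $0.49$ is impossible at some degree $q=\Omega_\beta(L^{1-\beta/4})$.

By linear programming duality, as in [16], there are distributions $\nu_0,\nu_1$ on the cube with equal moments through degree $q$ and $\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f\ge0.98$. In particular, $\nu_b(f\ne b)\le0.02$.

We may assume that each term of $f$ has exactly $w$ literals. Writing $\sigma\in\{0,\pm1\}^L$ for the sign vector of a term,
$$f(u)=\max\Big\{0,\ \max_\sigma\big(1+\tfrac12(\langle\sigma,u\rangle-w)\big)\Big\}. \tag{5}$$

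*Multiplying the number of equal moments.* We use a form of block composition, a standard device for approximate degree [17]. Let $J$ be even. A Hamming ball of radius $J/10$ has at most $2^{0.47J}$ points. Hence, by the Gilbert–Varshamov argument, some linear code $\Gamma\subset\{0,1\}^J$ of dimension $J/2$ has dual distance above $J/10$. By the same count, some word $v$ is at distance above $J/10$ from $\Gamma$.

Under hypothesis 1, draw $z$ uniformly from $\Gamma$. Under hypothesis 0, draw it uniformly from $\Gamma+v$. In either case any $\lfloor J/10\rfloor$ coordinates of $z$ are jointly uniform. Given $z$, draw independent blocks $u_{j,z_j}\sim\nu_1$ and $u_{j,1-z_j}\sim\nu_0$ for $j\le J$. Let $\xi=u/\sqrt{2JL}$, a unit vector.

Put $R=\lfloor qJ/10\rfloor$. A monomial of degree at most $R$ has degree above $q$ in at most $J/10$ pairs of blocks. Its conditional mean depends on $z$ only through those pairs. So the two laws of $\xi$ have equal moments through degree $R$.

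Now define
$$\phi(\xi)=\frac1{J\sqrt{wL}}\max_{z'\in\Gamma}\sum_{j=1}^Jf(u_{j,z'_j})\in[0,1].$$
The expected maximum is at least $0.98J$ under hypothesis 1, and at most $0.9J+0.02J$ under hypothesis 0. Thus the means $\bar\phi_b$ satisfy
$$\gamma:=\bar\phi_1-\bar\phi_0\ge0.06/\sqrt{wL}.$$

By (5), $\phi(\xi)=\max_{i\le K_0}(\langle v_i,\xi\rangle+o_i)$, where $K_0\le(4L)^{wJ}$, $\|v_i\|\le1$ and $|o_i|\le1$. Each $v_i$ has entries in $\{0,\pm(2wJ)^{-1/2}\}$ and determines $o_i$, so we may take the $v_i$ to be distinct.

Choose $L=\lfloor c_2/(w\epsilon^2)\rfloor$, with $c_2$ small enough that $\gamma/\epsilon$ exceeds a large absolute constant. Let $J$ be the largest even integer with $(4L)^{wJ}\le K/2$. For suitable $\epsilon_\beta$ and $C_\beta\ge 1$,
$$R\ge4\epsilon^{-2+\beta}\log K\ge m. \tag{6}$$

*The measurements are nearly indistinguishable.* First consider the observation $(A,\,A\xi+\sqrt7g)$. Let $\ell_\xi$ be its density relative to the law $Q$ under which the second component is an independent $N(0,8I_m)$ vector. Mehler's formula, applied to each row, gives
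$$\mathbb E_Q[\ell_\xi\ell_{\xi'}]=\Big(1-\frac{\langle\xi,\xi'\rangle}8\Big)^{-m}=\sum_{j\ge0}\binom{m+j-1}{j}8^{-j}\langle\xi,\xi'\rangle^j .$$
Integrate both arguments against the difference of the two laws of $\xi$. The terms with $j\le R$ vanish. The squared $L^2(Q)$ distance between the mixture densities is therefore at most $\sum_{j>R}2^{m+1}4^{-j}\le2^{-R}$.

To create this noise from noiseless measurements, define a *test column* as $x=(\xi,0,\omega)$. Here $\omega\sim N(0,\frac{28}{d'}I_{d'})$ with $d'=16R$, conditioned on $\|\omega\|\le11$. Then $\|x\|\le12$, and the dimension used is at most $5JL\le d$.

The conditioning changes the law by at most $e^{-8R}$ in total variation. Let $A''$ be the part of $A$ that acts on $\omega$. With probability $1-e^{-R/2}$, its least singular value is at least $\sqrt{d'}/2$. On that event, the unconditioned noise $A''\omega$ is Gaussian with covariance at least $7I$, given $A''$. The observation can then be simulated from the one above by adding noise. Hence the measurements of a test column have total variation distance at most $4\cdot2^{-R/2}$ between the hypotheses.

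*A good clustering distinguishes the hypotheses.* Let $e$ be the unit vector of the middle coordinate. Define anchors $c_i=(v_i,h_i,0)$, with $h_i>0$ chosen so that $\|c_i\|^2=10^4-2o_i$. For a test column,
$$\min_i\|x-c_i\|^2=\|x\|^2+10^4-2\phi(\xi).$$
The mean $\bar x$ of a test column and $\mathbb E\|x\|^2$ are the same under both hypotheses. Set
$$\Delta=10^4+\|\bar x\|^2-\bar\phi_0-\bar\phi_1,\qquad\Omega_0=\mathbb E\|x-\bar x\|^2+\Delta.$$
Place a *decoy* at $1000e$. Add anchors at $(1000+\sqrt\Delta+j/K)e$, for $j=0,1,\dots$, until there are $K-1$ anchors in all. The anchors are $1/K$-separated.

The data consist of $n_1=\lceil n/K^4\rceil$ independent test columns and $n_1$ copies of the decoy, with the other columns divided as evenly as possible among the anchors. Put $p=n_1/n$. Scaling these data into $\mathbb B$ only changes $\zeta$ by a constant factor. By Chebyshev's inequality, with probability $0.99$ the averages of $x$, $\|x\|^2$ and $\phi$ over the test columns are within $C/K$ of their means. Assume this event.

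Use all the anchors and one more center. Placing it at $\bar x$ costs at most $p(\Omega_0+C/K)$. Under hypothesis 1, placing it at the decoy costs at most $p(\Omega_0-\gamma+C/K)$.

Any $\hat M$ satisfying (1) therefore has trimmed cost at most $Cp$. At least $n/4K$ copies of each anchor survive trimming, so each anchor has its own center within distance $C\sqrt{Kp}\le CK^{-3/2}$. At most one center $c$ remains free. Moving the other centers onto their anchors and restoring the trimmed columns increases the cost by at most $Cp/K$. There are two cases.

- If $c$ is absent or $\|c\|\ge300$, it serves no test column. Under hypothesis 0, $\operatorname{cost}_\eta(\hat M)\ge p(\Omega_0+\gamma-C/K)$.
- If $\|c\|<300$, it does not serve the decoy, which costs $p\Delta$. The test columns cost at least $p$ times their empirical variance. Indeed, if $\|c\|\le24$ they all use $c$, and otherwise each is at distance at least $12$ from every center. So $\operatorname{cost}_\eta(\hat M)\ge p(\Omega_0-C/K)$.

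We have $\Omega_0\le C$, $1/K\le\epsilon$ and $\zeta\le p/K$, while $\gamma/\epsilon$ is large. Thus (1) excludes the first case under hypothesis 0 and the second under hypothesis 1. Counting the centers of norm below $300$ identifies the hypothesis with probability at least $0.74$.

It follows that $4n2^{-R/2}\ge0.48$. Together with (6), this proves the theorem. ∎

## 3 Conclusion

Independent compression attains relative error with $k+1$ measurements per column, for linear and nonlinear models alike. The number of columns separates the two. A subspace needs polynomially many in $1/\epsilon$, while $K$-means needs $K^{1/\epsilon^{2-o(1)}}$ until the number of measurements approaches the sketching dimension.

Three gaps remain. Our exponents for $K$-means differ by a factor $\epsilon^{-o(1)}$. We do not know whether the exponential dependence on $k$ is necessary for a union of a few subspaces. Finally, our estimators for $k\ge1$ search over the whole family, and the polynomial in Theorem 3 has a very large degree. Practical algorithms with these guarantees would be valuable.

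## References

1. A. Krishnamurthy, M. Azizyan, A. Singh. Subspace learning from extremely compressed measurements. arXiv:1404.0751.
2. M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898.
3. T. Sarlós. Improved approximation algorithms for large matrices via random projections. FOCS, 2006.
4. K. Makarychev, Y. Makarychev, I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. STOC, 2019.
5. F. Pourkamali-Anaraki, S. Becker. Preconditioned data sparsification for big data with applications to PCA and K-means. IEEE Trans. Inf. Theory, 2017.
6. J. Tachella, D. Chen, M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. arXiv:2203.12513.
7. A. Bora, E. Price, A. Dimakis. AmbientGAN: Generative models from lossy measurements. ICLR, 2018.
8. K. Yang, Y. Wu. Finite-resolution information in Gaussian covariance sketches. arXiv:2612.16060.
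9. S. Chen, J. Li, Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC, 2020.
10. I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. arXiv:2012.07774.
11. A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
12. I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
13. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
14. R. Cameron, W. Martin. Fourier–Wiener transforms of functionals belonging to $L_2$ over the space $C$. Duke Math. J., 1947.
15. A. Sherstov. The approximate degree of DNF and CNF formulas. STOC, 2022.
16. A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
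17. M. Bun, J. Thaler. Approximate degree in classical and quantum computing. Found. Trends Theor. Comput. Sci., 2022.
18. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
19. D. Feldman, M. Schmidt, C. Sohler. Turning big data into tiny data. SODA, 2013.

## A Clustering in Polynomial Time

We prove Theorem 3, assuming without loss of generality that $\epsilon$ is small. Let $\mu$ be the empirical distribution of the columns.

The algorithm samples polynomially many column indices uniformly. If $n$ exceeds 100 times the square of their number, no index repeats with probability $0.99$. We may therefore assume access to independent pairs $(a,\langle a,x\rangle)$ with $x\sim\mu$. Each step below uses fresh samples and has an arbitrarily small inverse-polynomial failure probability.

### A.1 Evaluating conditional means

For a center $c$ and $\tau\ge2/s$, write $u=(x-c)/s$ and define
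$$H_0(g)=\int e^{-\tau^2\|x-c\|^2/2}\,e^{\langle g,u\rangle-\|u\|^2/2}\,d\mu(x),\qquad H_1=\nabla H_0 .$$
Weight $\mu$ by the first exponential and let $z=x+sg'$. Then $H_0(g)$ is the density of $z$ at $c+sg$, relative to $N(c,s^2I)$. The conditional mean of $x$ there is $c+sH_1/H_0$, which is Tweedie's formula.

**Lemma 8.** *In time $\mathrm{poly}(d/\delta)$, with probability $1-\delta$, we can construct randomized evaluators, each running in time $\mathrm{poly}(d/\delta)$, such that*
$$\mathbb E\big(|\hat H_0(g)-H_0(g)|+\|\hat H_1(g)-H_1(g)\|\big)\le\delta,\qquad\mathbb E\hat H_0(g)^2\le C.$$

*Proof.* Let $v=\tau(x-c)$ and $S_j=\int v^{\otimes j}e^{-\|v\|^2/2}d\mu$, so that $\|S_j\|_F\le\sqrt{j!}$. For $\xi=g+\mathrm ig'$, orthogonality of complex Gaussian monomials gives
$$\mathbb E|\langle W,\xi^{\otimes j}\rangle|^2\le2^jj!\,\|W\|_F^2. \tag{7}$$
Moreover,
$$H_0(g)=\mathbb E_{g'}\sum_j\frac{\langle S_j,\xi^{\otimes j}\rangle}{(\tau s)^jj!},\qquad H_1(g)=\mathbb E_{g'}\sum_j\frac{S_{j+1}[\xi^{\otimes j}]}{(\tau s)^{j+1}j!},$$
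where the bracket contracts the first $j$ indices. By (7), the $j$th terms have $L^2$ norm at most $\sqrt{j+1}\,2^{-j/2}$.

It therefore suffices to approximate $S_j/\sqrt{j!}$ within $\delta/C$, for $j\le p=O(\log(1/\delta))$, in a form that permits contraction with rank-one tensors. The average over $g'$ is then computed by sampling and taking real parts.

With $a'$ an independent Gaussian vector,
$$S_j=\mathbb E\big[(-\mathrm i)^je^{\mathrm i\tau\langle a,x-c\rangle}(a+\mathrm ia')^{\otimes j}\big].$$
By (7), $n'$ samples estimate the projection of $S_j/\sqrt{j!}$ onto any $q$-dimensional subspace with mean squared error at most $2^jq/n'$.

View $B_j=S_{2j}/\sqrt{(2j)!}$ as a positive semidefinite operator on $(\mathbb R^d)^{\otimes j}$. Its trace is at most one. Starting from $V_0=\mathbb R$, estimate the compression of $B_j$ to $V_{j-1}\otimes\mathbb R^d$ within $1/Q$. Let $V_j$ be the span of the top $Q$ eigenvectors of the estimate, or the whole space if that is smaller. Projections of rank-one tensors onto these spaces can be computed recursively. This is the recursion of [11, 12], and we now bound its error without any assumption on $\mu$.

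Let $E_j$ project onto the discarded eigenvectors. Then $E_jB_jE_j$ has operator norm at most $3/Q$, and hence Frobenius norm at most $\sqrt{3/Q}$. For $l\ge j$, Cauchy–Schwarz gives
$$\begin{aligned}\|(E_j\otimes I)S_l\|_F^2&=\iint\langle E_jv^{\otimes j},E_jv'^{\otimes j}\rangle\langle v,v'\rangle^{l-j}e^{-(\|v\|^2+\|v'\|^2)/2}\,d\mu\,d\mu\\&\le\sqrt{(2j)!}\,\|E_jB_jE_j\|_F\,\|S_{2l-2j}\|_F\ \le\ 2^l\,l!\sqrt{3/Q}.\end{aligned}$$
The projections $E_j\otimes I$, for $j\le l$, are orthogonal and sum to the projection onto $V_l^\perp$. So for $Q=\mathrm{poly}(2^p/\delta)$, the tensor $S_l/\sqrt{l!}$ is within $\delta/2C$ of $V_l$. Estimating its projection onto $V_l$ finishes the proof. ∎

### A.2 Finding rough centers

**Lemma 9.** *Let $w\le1/e$. Fix at most $K$ unknown balls, each with center $z\in\mathbb B$, radius $\rho\ge\sqrt\zeta$ and $\mu$-mass at least $w$. In time $\mathrm{poly}(d,K,1/w,\log(1/\zeta))$ we can find a set $\mathcal C\ni0$ with $\operatorname{dist}(z,\mathcal C)\le32\rho$ for every such ball.*

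*Proof.* Begin with $R=1$ and the list $\{0\}$. Suppose the list contains $c$ with $\|c-z\|\le R$, and that $\rho\le R':=R/32$. We construct a list of size at most $2w^{-14}$ with a point within $R/2$ of $z$. The union of the lists down to $R=\sqrt\zeta$ proves the lemma.

Put $L=\log(1/w)$, $s=R'/\sqrt L$, $\tau=2/s$ and $u_0=(z-c)/s$. At $g=5u_0+g'$, the conditional weights are proportional to
$$\omega(x)=\exp\big(\langle g',u-u_0\rangle-\tfrac52\|u-u_0\|^2\big),$$
and $H_0(g)=e^{\langle g',u_0\rangle+5\|u_0\|^2/2}\int\omega\,d\mu$. We use three facts.

- Jensen's inequality on the ball gives $\int\omega\,d\mu\ge e^{-3.5L}$ with probability at least $1/2$.
- Since $\mathbb E\omega=e^{-2\|u-u_0\|^2}$, Markov's inequality gives $\int_{\|u-u_0\|>2\sqrt L}\|u-u_0\|\,\omega\,d\mu\le20\sqrt Le^{-8L}$ with probability at least $0.9$.
- With probability at least $0.97$, $\langle g',u_0\rangle\ge-2\|u_0\|$.

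With probability at least $1/3$ all three hold. The conditional mean is then within $3R'$ of $z$, and $H_0(g)\ge e^{-4L}$. By Cauchy–Schwarz, the same event has probability at least $e^{-25\|u_0\|^2}/9\ge w^C$ for an unshifted Gaussian $g$.

For every $c$ in the list, generate polynomially many proposals $c+s\hat H_1(g)/\hat H_0(g)$. Lemma 8, at inverse-polynomial accuracy, ensures that some proposal is within $4R'$ of $z$.

To prune, estimate for each proposal $c'$ the quantity
$$\mathbb E\cos(\langle a,x-c'\rangle/s)=\int e^{-\|x-c'\|^2/2s^2}d\mu$$
within $e^{-14L}/10$. Keep $c'$ if the estimate is at least $e^{-14L}$. The good proposal has true value at least $e^{-13.5L}$, so it is kept. Every kept proposal has mass at least $e^{-14L}/2$ within distance $6R'$. A maximal subset with pairwise distances above $12R'$ therefore has at most $2w^{-14}$ points, and one of them is within $16R'=R/2$ of $z$. ∎

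### A.3 Building the weighted set

Redefine $r_i=10(1+\epsilon)^{-i}$, with $I$ the first index such that $r_I^2\le\zeta$. Put $\theta_1=\epsilon\eta/(3(I+1))$ and $w=\theta_1/(16K)$.

Call a column *heavy* if its optimal cluster has mass at least $2w$. At least half of such a cluster lies within $\sqrt2$ times its root mean square radius of its center. Apply Lemma 9 to these balls, enlarged to radius $\sqrt\zeta$ if necessary. With $D(x)=\operatorname{dist}(x,\mathcal C)\le1$, we obtain
$$\int_{\text{heavy}}D^2\,d\mu\le C(\mathrm{OPT}+\zeta),\qquad\mu(\text{not heavy})\le\theta_1/8. \tag{8}$$

Set $\theta_2=\theta_1/|\mathcal C|$, $\beta=\epsilon^2\theta_2/C$ and $J=\lceil1/\epsilon\rceil$. Let $N$ be even and a large multiple of $\epsilon^{-2}\log(K|\mathcal C|/\beta)$. For fixed $\epsilon$, $3^N$ is polynomial. For $0\le i\le I$, define
$$s_i=3r_i/\sqrt N,\qquad\kappa_i=(\chi_{r_i}-\chi_{r_{i+J}})/J\ge0,$$
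omitting the second term when $i+J>I$. With $\pi$ the nearest-point map onto $\mathcal C$, consider the measure on triples $(i,x,z)$ given by
$$\mu(dx)\;N(x,s_i^2I)(dz)\;\kappa_i(\|x-\pi(z)\|).$$
Let $a_i(x)$ be the weight it gives to column $x$ at scale $i$. Let $p_{i,c}$ be the mass of the *group* with scale $i$ and $\pi(z)=c$, and let $p_i=\sum_cp_{i,c}$.

*The weights sum to nearly one.* By (4), $\|x-\pi(z)\|\le D(x)+\epsilon r_i/5$ except with probability $\beta$. Also $r_{i+J}\ge r_i/5$. So by (3), $Ja_i(x)\in[0,1]$ is within $C\beta$ of $\mathbf 1\{r_{i+J}<D(x)\le r_i\}$, where the lower constraint is omitted if $i+J>I$. The only exceptions are the $O(1)$ indices for which $D(x)$ is within a factor $1\pm2\epsilon$ of an endpoint.

Exactly $J$ of the indicators equal one, so $\sum_ia_i(x)=1\pm C\epsilon$. In addition, $a_i(x)\le C\beta$ unless $r_i\le C(D(x)+\sqrt\zeta)$.

*Discarding small groups.* By (2), Lemma 8 extends linearly to the weight $\kappa_i(\|x-c\|)$, at polynomial cost and with a polynomial second moment. We keep the notation $H_0,H_1$. Estimate
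$$p_{i,c}=\mathbb E\big[H_0(g)\mathbf 1\{\pi(c+s_ig)=c\}\big]$$
within $\theta_2/2$. Keep a group if its estimated mass is at least $\theta_2$ and that of its scale is at least $\theta_1$. Let $\Lambda$ be the retained measure.

The discarded mass is at most $\epsilon\eta$. Hence all but $\eta n$ columns retain weight at least $1-C\epsilon$, and for every $M$,
$$(1-C\epsilon)\operatorname{cost}_\eta(M)\le\int\operatorname{dist}(x,M)^2d\Lambda\le(1+C\epsilon)\operatorname{cost}(M). \tag{9}$$
A retained scale has $p_i\ge\theta_1/2$. At least half of this mass comes from heavy columns with $r_i\le C(D(x)+\sqrt\zeta)$. So (8) gives
$$\sum_{i\text{ retained}}p_ir_i^2\le C(\mathrm{OPT}+\zeta). \tag{10}$$

*Replacing columns by conditional means.* Let $\hat x$ be the mean of $x$ given $(i,z)$ under $\Lambda$, and let $V=\int\|x-\hat x\|^2d\Lambda$. For $|M|\le K$, with nearest-point map $\pi_M$, the bias–variance decomposition gives
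$$\int\operatorname{dist}(x,M)^2d\Lambda\le V+\int\operatorname{dist}(\hat x,M)^2d\Lambda\le\int\|x-\pi_M(z)\|^2d\Lambda. \tag{11}$$
Write $\|x-\pi_M(z)\|=\operatorname{dist}(x,M)+Z$. By (4) and $\kappa_i\le1$, the integral of $Z^2$ at a retained scale is at most $\epsilon^2p_ir_i^2+\beta r_i^2\le2\epsilon^2p_ir_i^2$. By (10), the right side of (11) is therefore at most $1+\epsilon$ times the left side, plus $C\epsilon(\mathrm{OPT}+\zeta)$.

*Sampling the conditional means.* Fix a retained group, and write $r=r_i$ and $s=s_i$. Project $\hat x$ onto the ball of radius $2r$ about $c$, obtaining $\hat x'$. For $u\ge2r$ we have $\chi_r(u)\le2^{-Nu^2/4r^2}$. Jensen's inequality then gives $\int\|\hat x-\hat x'\|^2d\Lambda\le\beta r^2$ on the group. The projection thus changes the group's cost by a factor $1\pm C\epsilon$ and an additive $C\epsilon p_{i,c}r^2$.

Draw $n'$ Gaussian vectors $g$. Whenever $\pi(c+sg)=c$ and $\hat H_0(g)>0$, output the projection of $c+s\hat H_1/\hat H_0$ onto this ball, with weight $\hat H_0/n'$.

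On the ball, the function $\varphi_M=\operatorname{dist}(\cdot,M)^2/(\operatorname{dist}(c,M)^2+r^2)$ is bounded by $5$ and is $(5/r)$-Lipschitz. Since $s\le r$, the map
$$(H_0,H_1)\mapsto(H_0)_+\,\varphi_M\big(\mathrm{proj}(c+sH_1/H_0)\big)$$
is $C$-Lipschitz. Lemma 8 therefore makes the bias an arbitrarily small inverse polynomial, uniformly in $M$.

The subgraph of $\varphi_M$ is an intersection of $K$ halfspaces after lifting $x$ to $(x,\|x\|^2)$. The class has VC-subgraph dimension $O(dK\log2K)$, and the weights have polynomial second moment. The maximal inequality for such classes bounds the expected uniform deviation by a constant times the $L^2$ norm of the envelope times $\sqrt{dK\log(2K)/n'}$ [18, Theorems 2.6.7 and 2.14.1].

For polynomial $n'$, the error in the group's cost is thus, for all $M$, at most
$$\epsilon p_{i,c}\big(\operatorname{dist}(c,M)^2+r^2\big)\le C\epsilon\Big(\int_{\text{group}}\operatorname{dist}(\hat x',M)^2d\Lambda+p_{i,c}r^2\Big).$$

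Let $Y$ be the union of the outputs, and let $\operatorname{cost}_Y$ be its weighted sum of squared distances. Summing over groups and using (10) and (11),
$$V+\operatorname{cost}_Y(M)=(1\pm C\epsilon)\int\operatorname{dist}(x,M)^2d\Lambda\ \pm\ C\epsilon(\mathrm{OPT}+\zeta).$$
So $Y$ is a coreset with an offset, in the style of [19]. Since $V\ge0$ does not depend on $M$, an $\alpha$-approximate minimizer of $\operatorname{cost}_Y$ is also an $\alpha$-approximate minimizer of $V+\operatorname{cost}_Y$. Applying (9) and rescaling $\epsilon$ proves Theorem 3. ∎

## B Fitting a Single Subspace

We prove Proposition 4.

**(a)** Let $D_t=\operatorname{dist}(x_t,M)$. The image of the component of $x_t$ orthogonal to $M$ is Gaussian and independent of the hyperplane $A_tM\subset\mathbb R^{k+1}$. Hence $R_t=\operatorname{dist}(y_t,A_tM)^2$ has the law of $D_t^2Z$, where $Z$ is chi-square with one degree of freedom.

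Let $\hat G(u)$ be the fraction of $t$ with $R_t>u$, and put $\beta=\epsilon\eta/16$. Apply Hoeffding's inequality at $O(1/\beta)$ thresholds and use monotonicity. With probability $1-\delta$, we get $|\hat G-\mathbb E\hat G|\le\beta$ for all $M$ and $u$. Minimize
$$S(M)=\int_0^\infty(\hat G(u)-\beta)_+\,du,$$
which is at most $\operatorname{cost}(M)$.

Choose $T$ with $\mathbb P(Z>T)=\epsilon/4$. Since $\mathbb P(Z>T+u)\le e^{-u/2}\epsilon/4$, we have $\mathbb E\min(Z,T)\ge1-\epsilon/2$. Let $E$ index the $\lfloor\eta n\rfloor$ largest distances, with minimum $\rho$. For $u<T\rho^2$, these columns contribute at least $2\beta$ to $\mathbb E\hat G(u)$. Therefore
$$S(M)\ge\frac1n\sum_{t\notin E}\mathbb E\min(D_t^2Z,T\rho^2)\ge(1-\epsilon/2)\operatorname{cost}_\eta(M),$$
and (a) follows.

**(b)** It suffices to take $m=k$ and small $\zeta$. Put $\theta=8\sqrt\zeta$. For $b\in\{0,1\}$, let $M_b=\{(z,b\theta z_1):z\in\mathbb R^k\}\subset\mathbb R^{k+1}$. Draw the columns from $M_b$, with $z$ uniform in the ball of radius $1/4$ about $e_1/2$.

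The correct model has cost zero. The other has trimmed cost at least $\theta^2/50>\zeta$. So (1) identifies $b$.

Write $A=(B,a)$ on these coordinates, and let $h=B^{-1}a$. Then $B^{-1}y=z+b\theta z_1h$. This linear map moves points of the ball by at most $\theta\|h\|$, so given $A$ the two laws have total variation distance at most $\min(1,Ck\theta\|h\|)$. Each coordinate of $h$ is standard Cauchy, so $\mathbb E\|h\|^{1/2}<\infty$. The distance per column is therefore $O_k(\sqrt\theta)$, and identifying $b$ requires $n=\Omega_k(\zeta^{-1/4})$. ∎
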